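# Statistical Quantification of Differential Privacy: Sharp Confidence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a black box lower confidence bound can approach the privacy parameter of a randomized algorithm. The algorithm has $d$-dimensional outputs and may be run $n$ times on a $k$-parameter family of neighboring databases. We construct a bound that is valid for every algorithm at finite sample sizes and uses no knowledge of smoothness. For Hölder smoothness $\beta\le 2(k+d)/d$, it falls short of the parameter by order $(\ln n/n)^{\beta/(2\beta+k+d)}$, with the best possible leading constant. For larger $\beta$, the optimal order is $n^{-2/(4+d)}$. Optimality holds against all sequential choices of databases. The case $k=0$ strengthens the main theorem of Askin, Kutta and Dette.

**Index Terms:** Differential privacy, confidence intervals, exact minimax constants, sequential design

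## I. Introduction

Differential privacy (DP) [1] limits what the output of a randomized algorithm $A$ reveals about one record. Databases that differ in a single record are called *neighboring*.

**Definition 1.** The *privacy parameter* $\epsilon$ of $A$ is the supremum of
$$|\ln \mathbb P(A(x)\in E)-\ln \mathbb P(A(x')\in E)|$$
over neighboring $x,x'$ and events $E$, where $\infty-\infty:=0$.

An auditor who can only run $A$ searches a family of neighboring pairs $(x_\theta,x'_\theta)$, $\theta\in\Theta$, and a region $C$ of the output space $\mathbb R^d$. We take
$$\Theta=\{1,\dots,B\}\times[0,1]^k,\qquad C=[0,1]^d,\qquad D=k+d,$$
with $k\ge0$ and $d\ge1$. For $k=0$ the family is a list of $B$ pairs. Let $P_\theta,Q_\theta$ be the laws of $A(x_\theta),A(x'_\theta)$, measurable in $\theta$. Our target is the maximum privacy violation
$$\epsilon^*=\sup_{\theta\in\Theta}\sup_{E\subset C}L_\theta(E),\qquad L_\theta(E)=|\ln P_\theta(E)-\ln Q_\theta(E)|.$$
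A lower confidence bound $LB$ for $\epsilon^*$ is also one for $\epsilon$. We measure its quality by the *gap* $\epsilon^*-LB$.

***Related work.*** Our starting point is the MPL algorithm of Askin, Kutta and Dette [2]. For $k=0$, their Theorem 2 shows that MPL has asymptotic coverage $1-\alpha$ for discrete algorithms and for densities with Hölder exponent $\beta\le1$. The guarantee is pointwise in $A$, and the bandwidth conditions depend on $\beta$. Because MPL undersmooths, the margin it subtracts exceeds $n^{-\beta/(2\beta+d)}$ by a power of $n$.

Finite-sample validity can be obtained by selecting events on one sample and testing them on another. This is done in StatDP [3], in DP-Sniper [4] and recently by Koskela [5], and we do the same. Other recent confidence statements for a fixed pair appear in [6]–[8]. Gorla et al. [9] study a histogram estimator under Lipschitz conditions with known constants, and they cover an interval of inputs by a fixed grid. Minimax results exist for approximate DP [10] and Rényi DP [11]. To our knowledge, the optimal gap of a bound on $\epsilon^*$ that is valid for all algorithms has not been determined, even for one pair.

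We use several ideas from nonparametric statistics. Lepski [12] found exact asymptotics for estimating the maximum of a signal in white noise. Exact sup-norm constants and their link to optimal recovery are due to Korostelev [13] and Donoho [14]. Dümbgen and Spokoiny [15] obtained sharp multiscale tests of one-sided hypotheses, and our Lemma 3 is a sequential version of their likelihood ratio truncation. Separation of convex hypotheses by linear statistics is developed in [16]. Discarding most locations and resampling the rest is the idea of distilled sensing [17]. Rates for active and passive maximization of smooth functions are studied in [18].

***The problem of database selection.*** The auditor chooses the input but cannot choose the output. It can therefore cheaply re-examine a few suspicious inputs, whereas it cannot direct samples to a suspicious output. We show that, as a result, the logarithmic cost of the search is proportional to $d$, although the search space has dimension $D$.

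***This work.*** We propose a three-step procedure called SRC (screen, refine, certify) and prove matching impossibility results. Its behavior changes at the smoothness
$$\beta_*=2D/d.$$

***Main contributions.***

- SRC is valid for every algorithm at finite sample sizes, and it handles a continuum of database pairs.
- For all $\beta\le\beta_*$ at once, it attains the optimal gap with the exact constant. A procedure that knows the smoothness class, and is valid only there, cannot do better.
- For $\beta>\beta_*$, validity for all algorithms limits the gap to order $n^{-2/(4+d)}$. SRC attains this order.
- For $\beta\le\beta_*$, fixing the databases in advance costs at least a factor $D/d$ in runs. For $k\ge1$ and $\beta>2$, it costs a power of $n$.

## II. Statistical preliminaries

### A. Confidence bounds

Fix $\alpha\in(0,1)$. An *auditor* is a randomized procedure that runs $A$ at most $n$ times and returns $LB$. Each database may depend on earlier outputs. The auditor is *non-interactive* if all databases are chosen before any output is seen. It is *valid* for $A$ if $\mathbb P(LB\le\epsilon^*)\ge1-\alpha$.

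Suppose that $A$ is run $N$ times on each of $x_\theta$ and $x'_\theta$, and that an event $E$ has relative frequencies $\hat P,\hat Q$. For a level $\alpha'\in(0,1)$, put $y=\ln(4/\alpha')$ and
$$\hat I(\hat\pi)=\{\pi\in[0,1]:|\hat\pi-\pi|\le\sqrt{2\pi y/N}+y/N\}.$$
The *certificate* of $(\theta,E)$ is the infimum of $|\ln\pi-\ln\pi'|$ over $\pi\in\hat I(\hat P)$ and $\pi'\in\hat I(\hat Q)$. It is zero if $N=0$.

**Lemma 1.** *The certificate exceeds $L_\theta(E)$ with probability at most $\alpha'$. If*
$$\omega^2:=\frac{y}{N\min\{P_\theta(E),Q_\theta(E)\}}\to0,$$
*then it equals $L_\theta(E)+O_P(\omega)$.*

*Proof.* By Bernstein's inequality, each interval misses its true probability with probability at most $2e^{-y}$. By Chebyshev's inequality, each frequency has relative error $O_P(\omega)$. Finally, every $\pi\in\hat I(\hat\pi)$ satisfies $|\pi-\hat\pi|\lesssim\sqrt{\hat\pi y/N}+y/N$. ∎

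### B. Smoothness and density estimation

For $\beta>0$, put $r=\lceil\beta\rceil-1$ and
$$[g]_\beta=\sup_{z\ne z'}\frac{|\nabla^rg(z)-\nabla^rg(z')|}{|z-z'|^{\beta-r}},$$
with Euclidean norms. The set $Z=\Theta\times C$ consists of $B$ copies of $[0,1]^D$. Lebesgue measure and smoothness are understood on each copy, and we write $z=(\theta,t)$.

Fix $\beta,H>0$, $\sigma^2>2$, $M\ge\max(1,H)$ and $\rho\in(0,1/2)$. The class $\mathcal A$ consists of the algorithms with the following properties.

- **(A1)** On $C$, the laws $P_\theta,Q_\theta$ have densities $p(\theta,t),q(\theta,t)$. Their derivatives in $z$ of orders $0,\dots,r$, and their seminorms $[\cdot]_\beta$, are bounded by $M$.
- **(A2)** $1/p+1/q\le\sigma^2$ on $Z$.
- **(A3)** The signed loss $\lambda=\ln p-\ln q$ satisfies $[\lambda]_\beta\le H$.
- **(A4)** $|\lambda|$ has a maximizer $z^*=(\theta^*,t^*)$ with $t^*\in[\rho,1-\rho]^d$.

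For these algorithms $\epsilon^*=\max_Z|\lambda|$, as in [2, Theorem 1]. The input $\theta^*$ may lie on the boundary. Asymptotic statements about $\mathcal A$ are uniform over the class, and "w.h.p." means with probability tending to one. Constants in $\lesssim$ and $O(\cdot)$ depend only on fixed parameters.

Partition $Z$ into cubic *cells* of side $b$, where $1/b\in\mathbb N$. Let $\Pi$ be the $L^2$ projection onto functions that are polynomials of degree at most $m$ on each cell, and let $\Pi(z,z')$ be its kernel. Draw $\theta_1,\dots,\theta_N$ independently from a positive density $\nu$. Then draw $X_i\sim P_{\theta_i}$ and $Y_i\sim Q_{\theta_i}$. Define
$$\tilde p(z)=\frac1N\sum_{i:X_i\in C}\frac{\Pi(z,(\theta_i,X_i))}{\nu(\theta_i)},\qquad
\hat\lambda=\ln(\tilde p\vee n^{-1})-\ln(\tilde q\vee n^{-1}),$$
where $\tilde q$ is built from the $Y_i$ in the same way.

**Lemma 2.** *Let $A\in\mathcal A$ and fix $m$. Let $U$ be a union of $J$ cells, with $\nu\ge\nu_0$ on its projection to $\Theta$. Suppose that $y\to\infty$ and*
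$$e_n:=b^{\beta\wedge(m+1)}+\sqrt{\frac{y+\ln J}{N\nu_0b^D}}\to0.$$
*Then w.h.p., uniformly on $U$, we have $|\hat\lambda-\lambda|\lesssim e_n$ and*
$$\hat\lambda-\lambda=\frac{\tilde p-\Pi p}{p}-\frac{\tilde q-\Pi q}{q}+O\big(b^{\beta\wedge(m+1)}+e_n^2\big).\tag{1}$$

*Proof.* The projection reproduces polynomials and is bounded in sup-norm, so $|\Pi p-p|\lesssim b^{\beta\wedge(m+1)}$. Also $\mathbb E\tilde p=\Pi p$.

Expand $\tilde p$ on each cell in bounded, rescaled Legendre polynomials. Each of the $O(J)$ coefficients on $U$ averages $N$ independent variables whose size and second moment are $O(1/(\nu_0b^D))$. Bernstein's inequality and a union bound give $\sup_U|\tilde p-p|\lesssim e_n$ with probability $1-O(e^{-y})$. The same holds for $q$. Since $p,q\ge\sigma^{-2}$, expanding the logarithm proves both claims. ∎

## III. The least visible privacy violation

The optimal constant comes from a local question: how close can a smooth function that reaches level one be to a smooth function that stays below zero?

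Call $(g_0,g_1)$ *admissible* on a domain containing the origin if, on that domain,
$$[g_0]_\beta\le1,\qquad[g_1]_\beta\le1,\qquad g_0\le0,\qquad g_1(0)=1.$$
Define
$$\kappa=\kappa(\beta,D)=\inf\big\{\|g_1-g_0\|_2^2:(g_0,g_1)\text{ admissible on }\mathbb R^D\big\}.$$
This is a one-sided relative of the optimal recovery problem in [14].

For $\beta\le1$, we have $g_1-g_0\ge1-|z|^\beta$, and the pair $(0,(1-|z|^\beta)_+)$ is optimal. With $v_D$ the volume of the unit ball, this gives
$$\kappa=\frac{2\beta^2v_D}{(D+\beta)(D+2\beta)}\qquad(\beta\le1).\tag{2}$$

Write $G_R=[-R,R]^D$.

**Proposition 1.** *For every $\beta>0$ we have $0<\kappa<\infty$. Moreover:*

*i) For every $\kappa'\in(0,\kappa)$, there are $R\in\mathbb N$ and a nonzero polynomial $\psi$ with rational coefficients such that all pairs admissible on $G_R$ satisfy*
$$\int_{G_R}\psi\,(g_1-g_0)\ge\sqrt{\kappa'}\,\|\psi\|_{L^2(G_R)}.$$

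*ii) The infimum defining $\kappa$ is unchanged if $g_0$ and $g_1$ must have compact support.*

*Proof.* Taking $g_0=0$ and a wide smooth bump $g_1$ shows that $\kappa<\infty$. If $[u]_\beta\le2$ on a unit cube $G$, Taylor's formula and equivalence of norms on polynomials give
$$\max_{j\le r}\sup_G|\nabla^ju|\lesssim1+\|u\|_{L^2(G)}.\tag{3}$$
An admissible difference $u=g_1-g_0$ has $u(0)\ge1$. If $\|u\|_2\le1$, then (3) shows that $u\ge1/2$ on a ball of fixed radius. Hence $\kappa>0$.

*Part i).* Let $\kappa_R\le\kappa$ be the corresponding infimum on $G_R$. It is nondecreasing in $R$, and we first show that $\kappa_R\to\kappa$. Take pairs $(g_{0,R},g_{1,R})$ within $1/R$ of the infimum, with differences $u_R$. By (3) and the Arzelà–Ascoli theorem, a subsequence of $u_R$ converges locally in $C^r$ to a function $u$ with
$$[u]_\beta\le2,\qquad u(0)\ge1,\qquad\|u\|_2^2\le\lim_R\kappa_R.$$
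It suffices to write $u$ as an admissible difference on $\mathbb R^D$.

Suppose $\beta\le2$. The values $g_{0,R}(0)=1-u_R(0)$ are bounded. If $r=1$, the gradients at zero are bounded too, because
$$0\ge g_{0,R}(z)\ge g_{0,R}(0)+\nabla g_{0,R}(0)\cdot z-1\qquad(|z|=1).$$
So the pairs themselves converge along a further subsequence, and the limit is admissible.

Suppose $\beta>2$. By (3), $\nabla^2u$ is bounded on $\mathbb R^D$. Put
$$f(z)=1-\tfrac12u(0)+\tfrac12\nabla u(0)\cdot z-\|\nabla^2u\|_\infty|z|^2.$$
Then $[f]_\beta=0$, and Taylor's formula shows that $(f-u/2,f+u/2)$ is admissible. Thus $\kappa_R\to\kappa$.

Now fix $R$ with $\kappa_R>\kappa'$. The admissible differences on $G_R$ form a convex set $\mathcal K$. The element $\psi_0$ of least norm in its $L^2$ closure satisfies
$$\langle\psi_0,u\rangle\ge\|\psi_0\|_2^2=\kappa_R\qquad(u\in\mathcal K).$$
Let $\mathcal P$ be the span of the monomials of degrees $1,\dots,r$. Since $\mathcal K+\mathcal P=\mathcal K$, we have $\psi_0\perp\mathcal P$.

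Every $u\in\mathcal K$ is the sum of the constant $u(0)\ge1$, an element of $\mathcal P$, and a uniformly bounded remainder. Therefore, if $\psi\perp\mathcal P$ and $\int\psi>\int\psi_0$, then
$$\inf_{u\in\mathcal K}\langle\psi,u\rangle\ge\kappa_R-O(\|\psi-\psi_0\|_2).$$
Such $\psi$ form an open subset of $\mathcal P^\perp$. Its closure contains $\psi_0$, because $1\notin\mathcal P$. Rational polynomials are dense in $\mathcal P^\perp$, since projection onto $\mathcal P^\perp$ preserves rational coefficients. Choosing one in this open set, close to $\psi_0$, proves i).

*Part ii).* Let $\varphi:\mathbb R\to[0,1]$ be smooth, with $\varphi(0)=1$ and $\varphi=0$ on $[1,\infty)$. For $T\ge1$, put
$$\langle z\rangle=(1+|z|^2)^{1/2},\qquad\chi(z)=\varphi(T^{-1}\ln\langle z\rangle),\qquad\iota=\beta-r.$$
Then $|\nabla^j\chi|\lesssim T^{-1}\langle z\rangle^{-j}$ for $1\le j\le r+1$.

Fix $g$ with $[g]_\beta\le1$. It satisfies $|\nabla^jg|\lesssim\langle z\rangle^{\beta-j}$ for $j\le r$. Leibniz's rule gives $\nabla^r(\chi g)=\chi\nabla^rg+F$, where
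$$|F|\lesssim T^{-1}\langle z\rangle^{\iota},\qquad|\nabla F|\lesssim T^{-1}\langle z\rangle^{\iota-1}.$$
Let $|z'|\le|z|$. Use the first bound if $|z-z'|\ge\langle z\rangle/2$, and the second otherwise. In both cases $|F(z)-F(z')|\lesssim T^{-1}|z-z'|^\iota$. Furthermore,
$$|\chi(z)-\chi(z')|\,|\nabla^rg(z')|\lesssim T^{-1}\ln\Big(1+\frac{|z-z'|}{\langle z'\rangle}\Big)\langle z'\rangle^\iota\lesssim T^{-1}|z-z'|^\iota.$$
It follows that $[\chi g]_\beta\le1+O(1/T)$.

Multiply both members of an admissible pair by $\chi$. This preserves $g_0\le0$ and $g_1(0)=1$, and it does not increase their distance. A dilation by $1+O(1/T)$ restores the seminorm bounds and changes the distance by a factor $1+O(1/T)$. Let $T\to\infty$. ∎

Part i) provides a filter that detects violations. Part ii) provides the building blocks for hiding them.

## IV. Quantifying the maximum privacy violation

### A. The SRC algorithm

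Let $n\ge16$. The only tuning parameter is a budget share $s=s_n\in(0,1/3]$, with $s\ge(\ln n)^{-1/2}$ for large $n$. Put
$$N_1=\lfloor(1-2s)n/2\rfloor,\qquad N_2=\lfloor sn/2\rfloor,\qquad a=\ln\ln n,$$
$$h_*=(\ln n/n)^{1/(2\beta_*+D)},\qquad C_n=[1/\ln n,\,1-1/\ln n]^d.$$

Fix an enumeration $(m_i,R_i,\psi_i)_{i\ge1}$ of all triples consisting of a degree, a positive integer and a nonzero rational polynomial in $D$ variables. A *configuration* is a pair $c=(i,j)$ with $i\le\ln n$, $j\in\mathbb Z$ and
$$h:=h_*e^{j/a}\in[1/n,1].$$
It uses degree $m_i$, radius $R=R_i$, filter $\psi=\psi_i$ and cell side $b=1/\lceil a/h\rceil$. Its weight is
$$w_c=\frac1{32\,i^2(1+j^2)}.$$
These weights sum to less than $1/2$. An extra index $0$ receives weight $w_0=1/2$.

A cell is *eligible* if its output part lies in $C_n$. An eligible cell is *marginal* if its input part comes within $Rh$ of the boundary of $[0,1]^k$. For $k=0$, no cell is marginal. Distances involving cells are in the maximum norm.

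**Algorithm 1 (SRC).**

1. **Screen.** Draw $N_1$ pairs of outputs with $\theta$ uniform on $\Theta$. For each configuration $c$:
   - Compute $\hat\lambda$, extended by zero outside each copy of $[0,1]^D$, and put
   $$S(z)=\int_{G_R}\psi(u)\hat\lambda(z+hu)\,du.$$
   - Score each eligible, non-marginal cell by the supremum of $S$ on it. Keep the $K_c=\lceil h^{-k}(\ln n)^{-4}\rceil$ best cells, or all of them if there are fewer.
   - Let $U_c$ be the union of the marginal cells and all cells within $Rh$ of a kept cell. If this is empty, take $U_c=Z$. Let $T_c$ be its projection to $\Theta$.

   Also compute $\hat\lambda$ with degree $\lfloor\beta_*\rfloor$ and cell side $1/\lceil(h_*\ln n)^{-1}\rceil$. Let $\hat z_0$ maximize its absolute value on $\Theta\times C_n$.

2. **Refine.** Draw $N_2$ new pairs of outputs from the design
$$\nu=\Big(1-\sum_{c\ne0}w_c\Big)\mathrm{Unif}(\Theta)+\sum_{c\ne0}w_c\,\mathrm{Unif}(T_c).$$
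For each configuration $c$, recompute $\hat\lambda$ from this sample, and let $\hat z_c$ maximize $|\hat\lambda|$ on $U_c$.

3. **Certify.** Write $\hat z_c=(\hat\theta_c,\hat t_c)$, including $c=0$. Put $W(\theta)=1/B$ if $k=0$, and $W(\theta)=\sum_{c:\hat\theta_c=\theta}w_c$ otherwise. Draw $\lfloor N_2W(\theta)\rfloor$ new pairs of outputs at each $\theta$. Compute certificates for the following events.
   - For each $c$ and each integer $|l|\le2\ln n$, use the input $\hat\theta_c$ and the cube with center $\hat t_c$ and half-side $2^ln^{-1/(4+d)}$, intersected with $C$. The level is $\alpha w_c/(8(1+l^2))$.
   - If $k=0$, also use every input and every dyadic subcube of $C$ of side $2^{-j}\ge1/n$. The level is $\alpha2^{-jd}/(2B(j+1)(j+2))$.

   Return the largest certificate as $LB$.

Maximizers are needed only up to an error $1/n$ in value. The dyadic cubes of each generation are taken to partition $C$. The procedure uses at most $n$ runs.

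### B. Statistical guarantees

Define
$$\boxed{\ \delta_n=H^{\frac{D}{2\beta+D}}\left(\frac{4\,d\,B\,\sigma^2}{(2\beta+D)\,\kappa(\beta,D)}\cdot\frac{\ln n}{n}\right)^{\frac{\beta}{2\beta+D}}.\ }$$

**Theorem 1.** *The output of SRC has the following properties.*

*i) For every algorithm $A$ and every $n\ge16$,*
$$\mathbb P(LB\le\epsilon^*)\ge1-\alpha.$$

*ii) If $\beta\le\beta_*$, then for every $\gamma>1$,*
$$\inf_{A\in\mathcal A}\mathbb P\Big(\epsilon^*-LB\le\gamma(1-2s)^{-\frac{\beta}{2\beta+D}}\delta_n\Big)\to1.$$

*iii) If $\beta>\beta_*$, then uniformly over $\mathcal A$,*
$$(\epsilon^*-LB)_+=O_P\big(s^{-1/2}n^{-2/(4+d)}\big).$$

SRC uses none of $\beta,H,\sigma,M,\rho$. With $s\to0$, the bound in ii) is $(1+o(1))\delta_n$. With $s$ fixed, SRC has the optimal order in both regimes.

The next statement covers the setting of [2] without (A1)–(A4). It uses only the dyadic events, in the spirit of the set-based bounds of [19].

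**Proposition 2.** *Let $k=0$ and fix any algorithm $A$.*

*i) $\mathbb P(LB>x)\to1$ for every real $x<\epsilon^*$, including when $\epsilon^*=\infty$.*

*ii) Suppose that $\epsilon^*$ is attained by a pair with $\beta$-Hölder densities, $\beta\le1$, at a point of $C$ where both are positive. Then*
$$(\epsilon^*-LB)_+=O_P\big((\ln n/(sn))^{\beta/(2\beta+d)}\big).$$

*iii) If $A$ has finitely many outputs in $C$ and $\epsilon^*<\infty$, then $(\epsilon^*-LB)_+=O_P((sn)^{-1/2})$.*

The hypothesis of ii) follows from conditions (C1) and (C2) of [2] when $0<\epsilon^*<\infty$. Its rate is smaller than the margin of MPL by a power of $n$.

### C. Optimality

**Theorem 2.** *Suppose that the databases $x_\theta,x'_\theta$, $\theta\in\Theta$, are all distinct, and let $\gamma\in(0,1)$.*

*i) For every $\beta>0$, any sequence of auditors valid on $\mathcal A$ satisfies*
$$\liminf_{n\to\infty}\sup_{A\in\mathcal A}\mathbb P(\epsilon^*-LB\ge\gamma\delta_n)\ge(1-\alpha)(1-\gamma^{2+D/\beta}).$$

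*ii) There is a constant $c_0$, independent of $\gamma$, such that any sequence of auditors valid for all algorithms satisfies*
$$\liminf_{n\to\infty}\sup_{A\in\mathcal A}\mathbb P\big(\epsilon^*-LB\ge\gamma n^{-2/(4+d)}\big)\ge1-\alpha-c_0\gamma.$$

*iii) For non-interactive auditors, i) holds with $(D/d)^{\beta/(2\beta+D)}\delta_n$ in place of $\delta_n$, and ii) holds with $n^{-2/(4+D)}$ in place of $n^{-2/(4+d)}$.*

Both theorems and Proposition 2 are proved in the Appendix.

For $\beta\le\beta_*$, the smallest gap attainable with probability tending to one is thus asymptotically $\delta_n$. Validity for all algorithms has no first-order cost in this range. For $\beta>\beta_*$ it costs a power of $n$. Indeed, by Lemma 2, a suitably tuned $\sup|\hat\lambda|$ minus a large multiple of $\delta_n$ is eventually valid on $\mathcal A$ and has gap $O_P(\delta_n)$.

**Example 1.** Let $d=\beta=1$. For a list of $B$ pairs, (2) gives
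$$\delta_n=(2BH\sigma^2\ln n/n)^{1/3}.$$
For $k=1$ it gives
$$\delta_n=\big(6BH^2\sigma^2\ln n/(\pi n)\big)^{1/4},$$
and a non-interactive auditor asymptotically needs at least twice as many runs. If instead $k=d=1$ and $\beta>4$, SRC attains $n^{-2/5}$, while no non-interactive auditor valid for all algorithms improves on $n^{-1/3}$.

These results have limitations. The accuracy statements are asymptotic with slowly vanishing remainders, and we make no claim about practical performance. For $\beta>\beta_*$ we determine the order but not the constant. If different pairs share databases, Theorem 1 still holds, but that extra structure may allow a smaller gap.

## V. Conclusion

A black box lower bound for the privacy parameter can be valid for every algorithm and still attain the exact minimax gap, up to smoothness $2(k+d)/d$. Beyond that point, certifying a violation is harder than locating it. The exact constant in that regime remains open.

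## Appendix: Proofs and technical details

### A. Proof of Theorem 1

**Part i).** Condition on the first two steps. The inputs, events and sample sizes of the third step are then fixed. Since $\sum_{l\in\mathbb Z}(1+l^2)^{-1}<4$, the levels of each of the two groups of certificates sum to at most $\alpha/2$. Every tested event has loss at most $\epsilon^*$. Lemma 1 and a union bound give the claim.

**Part ii).** Fix $\gamma'\in(1,\gamma)$. Take $R,\psi$ from Proposition 1 with $\kappa'=\kappa/\gamma'$. The enumeration contains both $(r,R,\psi)$ and $(r,R,-\psi)$. By symmetry, we may assume that $\lambda(z^*)=\epsilon^*$ and use the first triple. Positive rescaling does not affect the ranking, so let $\|\psi\|_{L^2(G_R)}=1$.

Consecutive bandwidths have ratio tending to one. We can therefore choose a deterministic configuration $c=c_n$ with this triple such that
$$\delta:=Hh^\beta\sim\gamma'(1-2s)^{-\beta/(2\beta+D)}\delta_n.$$
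Then $\ln(1/h)\sim\ln n/(2\beta+D)$, $b\sim h/a$, and
$$\frac{N_1h^D\delta^2\kappa}{2B\sigma^2}\sim(\gamma')^{2+D/\beta}\,d\ln(1/h).\tag{4}$$
We show that this configuration w.h.p. produces a certificate of at least $\epsilon^*-\delta-o(\delta)$.

*Step 1: the noise in the scores.* For large $n$, the window $z+hG_R$ lies in $Z$ whenever $z$ is in a scored cell. Put
$$\psi_z=h^{-D}(\psi1_{G_R})((\cdot-z)/h),\qquad\bar S(z)=\int\psi_z\lambda,\qquad\xi(z)=S(z)-\bar S(z).$$
Apply Lemma 2 on $Z$ with $y=\ln n$. By (4), $e_n\lesssim a^{D/2}\delta$, and the remainder in (1) is $o(\delta)$. Thus, w.h.p. and uniformly on scored cells,
$$\xi(z)=\Xi(z)+o(\delta).\tag{5}$$
Here $\Xi(z)$ is the centered average of the $N_1$ independent variables
$$B\{F_p(\theta_i,X_i)-F_q(\theta_i,Y_i)\},\qquad F_p=\Pi(\psi_z/p),\quad F_q=\Pi(\psi_z/q).$$

The functions $F_p,F_q$ are $O(h^{-D})$ and vanish outside an $O(h)$-neighborhood of $z$. There, $p=(1+o(1))p(z)$. As $\Pi$ is an $L^2$ contraction,
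$$\int F_p^2\,p\le(1+o(1))\frac{h^{-D}}{p(z)},$$
and similarly for $q$. Conditional independence of $X_i$ and $Y_i$ makes the cross moment $O(h^kh^{2d-2D})=o(h^{-D})$. By (A2), each summand therefore has variance at most $(1+o(1))B\sigma^2h^{-D}$.

Put $\tau=\delta\sqrt\kappa/\gamma'$. Since $\tau\to0$, Bernstein's inequality and (4) give
$$\mathbb P(\Xi(z)\ge\tau)\le h^{d+\eta-o(1)},\qquad\eta:=d\big((\gamma')^{D/\beta}-1\big)>0.$$

Choose an $h/\ln n$-net within each scored cell, with $O((\ln n/h)^D)$ points in total. Call a cell *noisy* if $\Xi\ge\tau$ at one of its net points. The expected number of noisy cells is at most
$$h^{-k+\eta-o(1)}=o(K_c).$$
By Markov's inequality, w.h.p. fewer than $K_c$ cells are noisy.

The function $\psi1_{G_R}$ has bounded variation, so $\|\psi_z-\psi_{z'}\|_1\lesssim|z-z'|/h$. Also $\|\hat\lambda-\lambda\|_\infty\lesssim a^{D/2}\delta$ w.h.p. Hence $\xi$ changes by $o(\delta)$ between a point and its nearest net point. Together with (5), this gives w.h.p.
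$$\xi\le\tau+o(\delta)\quad\text{on all scored cells that are not noisy.}\tag{6}$$

*Step 2: screening retains a good point.* We claim that w.h.p.
$$\sup_{U_c}\lambda\ge\epsilon^*-\delta.\tag{7}$$
By (A4), the cell of $z^*$ is eligible for large $n$. If it is marginal, (7) is immediate. Suppose it is scored. The variance bound, (4) and (5) give $\xi(z^*)=o_P(\delta)$.

Call a scored cell *bad* if $\lambda\le\epsilon^*-\delta$ throughout its $Rh$-neighborhood. For $z$ in a bad cell, the functions
$$g_0(u)=\frac{\lambda(z+hu)-\epsilon^*+\delta}{\delta},\qquad g_1(u)=\frac{\lambda(z^*+hu)-\epsilon^*+\delta}{\delta}$$
are admissible on $G_R$. Proposition 1 yields
$$\bar S(z^*)-\bar S(z)\ge\delta\sqrt{\kappa/\gamma'}.$$
This exceeds $\tau$ by a fixed positive multiple of $\delta$. By (6), w.h.p. every bad cell that scores at least as high as the cell of $z^*$ is noisy. There are fewer than $K_c$ such cells.

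Either the cell of $z^*$ is kept, or $K_c$ cells with at least its score are kept. In both cases some kept cell is not bad. This proves (7).

*Step 3: refinement.* Condition on the first sample, and apply Lemma 2 on $U_c$ with $y=a$.

If $k=0$, then $K_c=1$, $J\lesssim a^D$ and $\nu_0\ge1/(2B)$. If $k\ge1$, then $\ln J\lesssim\ln n$ and
$$\operatorname{vol}(T_c)\lesssim K_ch^k+h\lesssim(\ln n)^{-4},\qquad w_c\gtrsim(a\ln n)^{-2},$$
so $\nu_0\gtrsim\ln n$. In both cases $(y+\ln J)/\nu_0\lesssim a$.

Using (4) and $s\ge(\ln n)^{-1/2}$, we obtain
$$e_n\lesssim\delta\big(a^{-\beta}+a^{(D+1)/2}(\ln n)^{-1/4}\big)=o(\delta).$$
By (7), w.h.p. $|\lambda(\hat z_c)|\ge\epsilon^*-\delta-o(\delta)$.

*Step 4: certification.* Put $\bar\beta=\beta\wedge2$. One of the tested cubes $E$ around $\hat t_c$ has half-side $\varrho\asymp(\delta/a)^{1/\bar\beta}$. Its center is at distance at least $1/\ln n-O(h)$ from the boundary, so the whole cube lies in $C$ for large $n$. Linear Taylor terms integrate to zero on $E$. Hence
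$$L_{\hat\theta_c}(E)=|\lambda(\hat z_c)|+O(\varrho^{\bar\beta})=|\lambda(\hat z_c)|+o(\delta).$$

Both probabilities of $E$ are $\gtrsim\varrho^d$, and its level has $y\lesssim a$. Write $W=W(\hat\theta_c)$. Since $n\delta^{2+D/\beta}\asymp\ln n$, the error in Lemma 1 satisfies
$$\frac{\omega^2}{\delta^2}\lesssim\frac{a}{Wsn\varrho^d\delta^2}\lesssim\frac{a^{1+d/\bar\beta}\,\delta^{\zeta}}{W\sqrt{\ln n}},\qquad\zeta:=\frac D\beta-\frac d{\bar\beta}.$$
The assumption $\beta\le\beta_*$ gives $\zeta\ge0$. There are three cases.

- If $k=0$, then $W=1/B$.
- If $k\ge1$ and $\beta<\beta_*$, then $\zeta>0$ and $W\gtrsim(a\ln n)^{-2}$.
- If $k\ge1$ and $\beta=\beta_*$, then $h\asymp h_*$. Thus $|j|\lesssim a$ and $W\gtrsim a^{-2}$.

In each case $\omega=o(\delta)$. Since $\gamma'<\gamma$, part ii) follows.

**Part iii).** Put $\beta'=\beta\wedge(\lfloor\beta_*\rfloor+1)>\beta_*$, and note that $h_*^{\beta_*}=(\ln n/n)^{2/(4+d)}$. By Lemma 2 with $y=\ln n$, the estimator defining $\hat z_0$ w.h.p. has uniform error
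$$O\big((h_*\ln n)^{\beta'}+h_*^{\beta_*}(\ln n)^{-D/2}\big)=o(n^{-2/(4+d)}).$$
Here we used $2/(4+d)<D/2$. So $|\lambda(\hat z_0)|\ge\epsilon^*-o(n^{-2/(4+d)})$ w.h.p.

Consider the certificate with $c=l=0$. It has a fixed level and uses $\gtrsim sn$ runs. Its cube has half-side $\varrho=n^{-1/(4+d)}$ and lies in $C$ for large $n$. As in Step 4, it equals
$$|\lambda(\hat z_0)|+O(\varrho^2)+O_P\big((sn\varrho^d)^{-1/2}\big).$$
This proves iii). ∎

### B. Proof of Proposition 2

Each pair receives $\asymp sn$ runs in the third step.

For i), we may assume $x\ge0$. If $P_\theta\le e^xQ_\theta$ and $Q_\theta\le e^xP_\theta$ hold on all dyadic cubes, they hold on all Borel subsets of $C$ by the monotone class theorem. So, if $x<\epsilon^*$, some fixed input and dyadic cube have loss greater than $x$. The two confidence intervals shrink to the true probabilities. The certificate therefore converges in probability to that loss, finite or not.

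For ii), take a dyadic cube that contains the maximizer and has side $\varrho\asymp(\ln n/(sn))^{1/(2\beta+d)}$. Its loss is $\epsilon^*-O(\varrho^\beta)$, its probabilities are $\gtrsim\varrho^d$, and $y\lesssim\ln n$. Apply Lemma 1.

For iii), the case $\epsilon^*=0$ is trivial. Otherwise, apply Lemma 1 to a fixed dyadic cube that isolates a maximizing output. ∎

### C. A lemma on sequential likelihood ratios

**Lemma 3.** *Fix $\eta\in(0,1/2)$. For $j\le J$, let $(\xi_{j,i})_{i\le n}$ be martingale differences in a common filtration. Suppose that, almost surely, $|\xi_{j,i}|\le\omega$ and*
$$\sum_i\mathbb E_{i-1}\xi_{j,i}^2\le2(1-2\eta)\ln J,\qquad\sum_i|\mathbb E_{i-1}\xi_{j,i}\xi_{j',i}|\le\omega\quad(j\ne j').$$
*Put $\Lambda_j=\prod_i(1+\xi_{j,i})$. As $J\to\infty$ and $\omega\to0$, uniformly over such arrays,*
$$\mathbb E\Big|\frac1J\sum_j\Lambda_j-1\Big|\to0.$$

*Proof.* Let $\mathbb P_j$ have density $\Lambda_j$. For small $\omega$, the conditional mean of $\ln(1+\xi_{j,i})$ under $\mathbb P_j$ is at most $(1/2+\omega)\mathbb E_{i-1}\xi_{j,i}^2$. Its conditional second moment is at most $2\mathbb E_{i-1}\xi_{j,i}^2$. The accumulated conditional means are therefore at most $(1-3\eta/2)\ln J$.

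Let $E_j$ be the event that some partial product exceeds $J^{1-\eta}$. The $L^2$ maximal inequality for martingales gives $\mathbb P_j(E_j)\lesssim1/\ln J$.

Let $\Lambda_j^\circ$ be the product stopped at the first such time. Optional stopping gives $\mathbb E\Lambda_j^\circ=1$ and
$$\mathbb E|\Lambda_j-\Lambda_j^\circ|\le\mathbb E[(\Lambda_j+\Lambda_j^\circ)1_{E_j}]=2\mathbb P_j(E_j)\to0.$$
Since $\Lambda_j^\circ\le2J^{1-\eta}$, we have $\mathbb E(\Lambda_j^\circ)^2\le2J^{1-\eta}$.

For $j\ne j'$, multiply the product of the two stopped processes at time $i$ by $\exp(-\sum_{l\le i}|\mathbb E_{l-1}\xi_{j,l}\xi_{j',l}|)$. The result is a supermartingale, so $\mathbb E\Lambda_j^\circ\Lambda_{j'}^\circ\le e^\omega$. The average of the $\Lambda_j^\circ$ thus has variance at most $2J^{-\eta}+e^\omega-1\to0$. ∎

### D. Proof of Theorem 2

Choose $\epsilon_0>0$ so small that $\mu:=2e^{\epsilon_0}/\sigma^2$ satisfies $\mu e^{\epsilon_0}<1$. For continuous $\lambda:Z\to[0,2\epsilon_0]$, define an algorithm $A_\lambda$ by the densities
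$$p=\mu e^{\lambda/2},\qquad q=\mu e^{-\lambda/2}$$
on $C$. For databases outside the family, use the constant density $\mu$. In all cases, put the remaining mass at a fixed point $t_\infty\notin C$. This mass is bounded away from zero.

The definition is consistent because the databases are distinct. Condition (A2) holds, and $\epsilon^*=\max\lambda$.

**Part i) and its non-interactive version.** Put $d'=d$ for general auditors and $d'=D$ for non-interactive ones. Set
$$\delta=\gamma(d'/d)^{\beta/(2\beta+D)}\delta_n,\qquad h=(\delta/H)^{1/\beta}.$$
Then
$$n\delta^2h^D\kappa\sim4\gamma^{2+D/\beta}d'B\sigma^2\ln(1/h).\tag{8}$$

*Step 1: staggered sites.* Fix a small $\eta>0$. By Proposition 1, there is a compactly supported admissible pair whose difference $u=g_1-g_0$ has $\|u\|_2^2\le(1+\eta)\kappa$. Choose $T$ so large that both supports lie in $G_{T/4}$ and
$$2\max_i\|\nabla^rg_i\|_\infty\le(T/2)^{\beta-r}.$$
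Any sum of translates of $g_0$ or $g_1$, with centers at least $T$ apart in maximum norm, then has seminorm at most one. For two points in different supports this follows from the last display. Otherwise only one translate is involved.

Put $\phi(v)=\int u(v,t)^2dt$ for $v\in\mathbb R^k$. This function is continuous and compactly supported. We can therefore fix $m\in\mathbb N$ with
$$\sup_v\,(T/m)^k\sum_{i\in\mathbb Z^k}\phi(v-iT/m)\le(1+2\eta)\kappa.\tag{9}$$
Let $\Gamma\subset\Theta$ consist of the points of $(Th/m)\mathbb Z^k$ in each copy of $[0,1]^k$. Then $|\Gamma|\sim B(Th/m)^{-k}$.

Fix $\rho'\in(\rho,1/2)$. Divide $Th\mathbb Z^d\cap[\rho',1-\rho']^d$ into $m^k$ classes of equal size $J\asymp h^{-d}$, discarding any remainder. Label the classes by $(\mathbb Z/m\mathbb Z)^k$. The *sites above* $\vartheta=iTh/m\in\Gamma$ are the $J$ points $(\vartheta,t)$ with $t$ in class $i\bmod m$. Distinct sites in the same copy are at least $Th$ apart. For $k=0$ there is one class, and $\Gamma=\Theta$.

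Define, with each translate confined to its own copy,
$$\lambda_0(z)=\epsilon_0+\delta\sum_{\text{sites }z'}g_0\Big(\frac{z-z'}h\Big),\qquad\lambda_{z'}(z)=\lambda_0(z)+\delta u\Big(\frac{z-z'}h\Big).$$
For large $n$, these functions take values in $[0,2\epsilon_0]$ and satisfy (A3). We have $\max\lambda_0=\epsilon_0$, attained between the supports. We also have $\max\lambda_{z'}\ge\epsilon_0+\delta$, attained within $O(h)$ of $z'$. So (A4) holds.

Each function has the form $\epsilon_0+\delta g(z/h)$, with $g$ bounded in Hölder norm. In that norm, $e^{\pm\delta g/2}=1\pm\delta g/2+O(\delta^2)$. The densities thus have seminorm at most $H/2+o(1)$, and their derivatives of orders $1,\dots,r$ tend to zero. They are bounded by one, so (A1) holds.

All these algorithms therefore belong to $\mathcal A$. Write $\mathbb P_0$ and $\mathbb P_{z'}$ for the laws of the auditor's transcript, including its random seed. Validity gives
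$$\mathbb P_0(F)\ge1-\alpha,\qquad F:=\{LB\le\epsilon_0\}.$$
Under $\mathbb P_{z'}$, the event $F$ implies a gap of at least $\delta$.

*Step 2: the information budget.* Consider one run on $x_\theta$ or $x'_\theta$. Write $1+\xi_{z'}$ for its likelihood ratio under $\lambda_{z'}$ against $\lambda_0$. On $C$,
$$\xi_{z'}=e^{\pm(\lambda_{z'}-\lambda_0)/2}-1,$$
which is supported on a set of volume $O(h^d)$. Since $\mathbb E_0\xi_{z'}=0$, the Cauchy–Schwarz inequality gives $\xi_{z'}(t_\infty)^2\lesssim h^d\,\mathbb E_0[\xi_{z'}^21_C]$.

Put
$$v_\vartheta(\theta)=\tfrac14\mu e^{\epsilon_0}\delta^2h^d\phi((\theta-\vartheta)/h),$$
and take it to be zero for runs in another copy or outside the family. Let $z'\ne z''$ be sites above $\vartheta'$ and $\vartheta''$. Their perturbations have disjoint supports in $C$. For large $n$ we thus have
$$|\xi_{z'}|\lesssim\delta,\qquad\mathbb E_0\xi_{z'}^2\le v_{\vartheta'}(\theta),\qquad|\mathbb E_0\xi_{z'}\xi_{z''}|\lesssim h^d\sqrt{v_{\vartheta'}(\theta)v_{\vartheta''}(\theta)}.\tag{10}$$

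Let $V_\vartheta$ be the sum of $v_\vartheta$ over the auditor's runs. By (8) and (9), every transcript satisfies
$$\frac1{|\Gamma|}\sum_{\vartheta\in\Gamma}V_\vartheta\le(1+o(1))(1+2\eta)e^{2\epsilon_0}\gamma^{2+D/\beta}\cdot2d'\ln(1/h).$$
Call $\vartheta$ *light* if $V_\vartheta\le V^*:=2(1-3\eta)d'\ln(1/h)$. On every transcript, the fraction of light points is at least $\pi_0-o(1)$, where
$$\pi_0=1-\frac{1+2\eta}{1-3\eta}\,e^{2\epsilon_0}\gamma^{2+D/\beta}.$$
We take $\eta$ and $\epsilon_0$ small enough that $\pi_0>0$.

*Step 3: general auditors.* Fix $\vartheta\in\Gamma$. For each of the $J$ sites above it, multiply the increment $\xi_{z'}$ of run $i$ by the indicator that the sum of $v_\vartheta$ over runs $1,\dots,i$ is at most $V^*$. This indicator is known before the $i$th output is drawn.

Since $d'=d$, we have $V^*\le2(1-2\eta)\ln J$ for large $n$. By (10), Lemma 3 applies with $\omega=O(\delta+h^d\ln n)$. When $\vartheta$ is light, the resulting products are the full likelihood ratios. Hence, uniformly in $\vartheta$,
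$$\frac1J\sum_{z'\text{ above }\vartheta}\mathbb P_{z'}(F)\ge\mathbb P_0(F,\ \vartheta\text{ is light})-o(1).$$
Averaging over $\vartheta$ gives
$$\operatorname*{average}_{\text{sites }z'}\ \mathbb P_{z'}(F)\ge\pi_0\,\mathbb P_0(F)-o(1).\tag{11}$$

*Step 4: non-interactive auditors.* Condition on the seed. The light points are now fixed, and there are $J'\asymp h^{-D}$ sites above them. Since $d'=D$, we have $V^*\le2(1-2\eta)\ln J'$ for large $n$.

By (10) and Cauchy–Schwarz, Lemma 3 applies to all these sites together, uniformly in the seed. Their average conditional probability of $F$ is therefore at least that under $\mathbb P_0$, minus $o(1)$. They make up a fraction at least $\pi_0-o(1)$ of all sites. Integrating over the seed gives (11) again.

In both cases, some algorithm in $\mathcal A$ has gap at least $\delta$ with probability at least $\pi_0(1-\alpha)-o(1)$. Letting $\eta,\epsilon_0\to0$ proves i) and the first claim of iii).

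**Part ii).** Let $t_0$ be the center of $C$. For a small fixed $c_1>0$, put
$$\lambda=\epsilon_0-c_1|t-t_0|^2,\qquad\lambda'=\min(\lambda,\epsilon_0-\delta),\qquad\delta=\gamma n^{-2/(4+d)}.$$
Then $A_\lambda\in\mathcal A$, and its maximum violation is $\epsilon_0$. Under $A_{\lambda'}$, validity gives $\mathbb P(LB\le\epsilon_0-\delta)\ge1-\alpha$.

The Kullback–Leibler divergence of one run is at most its $\chi^2$ divergence, which is
$$\lesssim\int_C(\lambda-\lambda')^2dt\lesssim\delta^{2+d/2}.$$
By the chain rule and Pinsker's inequality, the two transcript laws are within total variation $O(\gamma^{1+d/4})=O(\gamma)$. This proves ii).

**The non-interactive version of ii).** For $\vartheta\in[0,1]^k$, use on each copy
$$\lambda_\vartheta=\epsilon_0-c_1(|\theta-\vartheta|^2+|t-t_0|^2),\qquad\lambda'_\vartheta=\min(\lambda_\vartheta,\epsilon_0-\delta),$$
now with $\delta=\gamma n^{-2/(4+D)}$. For small $c_1$, all $A_{\lambda_\vartheta}$ belong to $\mathcal A$. For every input $\theta$,
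$$\iint(\lambda_\vartheta-\lambda'_\vartheta)^2\,dt\,d\vartheta\lesssim\delta^{2+D/2}.$$
The law of the design does not depend on $\vartheta$. Hence some $\vartheta$ has total divergence $O(n\delta^{2+D/2})=O(\gamma^2)$. Pinsker's inequality and validity for $A_{\lambda'_\vartheta}$ complete the proof. ∎
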